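# A Delay Law for Optimal Search with Small Sensors in a Two-Dimensional Incompressible Current

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the globally optimal probability of finding a target that drifts with a known current, in the limit of small sensor range. The current is an incompressible, uniformly $C^2$ flow on a flat two-dimensional torus, and is periodic or statistically stationary in time. The searchers are sufficiently fast, have no turning constraint, detect everything within distance $\varepsilon$, and search for a time of order $\log(1/\varepsilon)$. We prove that, for almost every realization of the current, the optimal value converges to that of an effort allocation problem governed by a delay equation. The delay is $2/\lambda$, where $\lambda$ is the Lyapunov exponent. For a mixing current with $\lambda>0$ and a uniform prior, the limiting probability of non-detection solves $q'(s)=-\rho\,q(s-2/\lambda)$ until it vanishes, where $s$ and $\rho$ are the rescaled time and sweep rate. In such a current, detection can be guaranteed in time $O(\log(1/\varepsilon))$ if and only if $\rho>\lambda/(2e)$.

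## I. INTRODUCTION

We study several searchers looking for a target that is carried by a known current from an unknown initial position. The motion of the target is conditionally deterministic, so this is a parameter-distributed optimal control problem of the kind treated by Phelps, Gong, Royset and Kaminer [1]. We ask for its global optimum over all trajectories.

Work on such problems has produced necessary conditions [1], [2] and discretizations whose limits are optimal [1]. These results do not identify the optimal value. The classical theory of Koopman and Stone [3], [4] gives explicit values, but it replaces trajectories by divisible effort and takes a detection law as given. For a uniform prior and sweep rate $\rho$, the two standard laws for the probability of non-detection are $(1-\rho s)_+$, for exhaustive search, and $e^{-\rho s}$, for random search. The algorithm for drifting debris in [5], for example, is built on the second. Which law the best trajectories achieve is a separate question, because a chaotic current draws searched water into filaments too thin to avoid.

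Related questions arise for dynamical systems with small holes. Exponential hitting laws and escape rates are obtained in [6], [7], and the best position of a hole is studied in [8]. By [9], positive entropy prevents typical long words from being hit much sooner than the exponential law predicts. In the problem considered here the holes are chosen freely at every time, and the exponential law can be beaten.

We show that the optimum is described by a third law, which contains the other two as extreme cases. Let the sensors have definite range $\varepsilon$, and measure time in units of $\log(1/\varepsilon)$. Under the assumptions of Section II, for a uniform prior in a mixing current with exponent $\lambda>0$, the optimal probability of non-detection converges to the solution of

$$q'(s)=-\rho\,q(s-2/\lambda),\qquad q=1\ \text{on }(-\infty,0],\tag{1}$$

stopped at its first zero. That zero exists exactly when $\rho>\lambda/(2e)$, and it is the limit of the least time in which detection can be guaranteed. Theorem 2 gives the limit for every prior density, without assuming mixing or a positive exponent. Thus it covers currents in which regular and chaotic regions coexist. All results are asymptotic, and no rate of convergence is claimed.

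The solution of (1) is known in another role. It is the avoidance function of Shearer's point process, which is extremal in the Lovász local lemma and has critical intensity $1/e$ [10], [11]. Our comparison argument is Shearer's, and our search plans use the one-sided thinning rule of [11], [12]; a similar rule produces non-overlapping codes [13]. For periodic currents, Theorem 1 is closely related to Pesin's decomposition [14]. Its proof uses standard distortion estimates and a weak-limit form of Hopf's argument, as in [15]. The new point is that a smooth current imposes an exact range of dependence on every search, and that feasible trajectories attain the resulting bound.

Section II states the problem. Section III proves an independence property of the current. Section IV introduces the limiting problem and proves convergence. Section V treats guaranteed detection and mixing currents.

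## II. PROBLEM FORMULATION

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ and $\ell=\log(1/\varepsilon)$. We write $|D|$ for area, $\langle F\rangle_D$ for the mean of $F$ over $D$, and $w\wedge w'$ for the determinant of two vectors. Let $\Phi_t$ be the flow of a current $v(t,x)$ from time $0$ to time $t$. A target that starts at $\alpha$ follows $\Phi_t(\alpha)$. We call $\alpha$ its *label*, and let $\phi\in L^1(\mathbb T)$ be the prior density of the label.

**Problem $B^\varepsilon$.** Given the initial positions of $N$ searchers, choose measurable controls $u_i$ to minimize

$$J^\varepsilon=\int_{\mathbb T}\mathbf 1\big[\,|x_i(t)-\Phi_t(\alpha)|>\varepsilon\ \text{ for all } i\le N,\ t\in[0,T\ell]\,\big]\,\phi(\alpha)\,d\alpha$$

subject to $\dot x_i=v(t,x_i)+u_i$ and $|u_i|\le V$.

This is the cost of [1] with the definite range sensor in place of a smooth one. The searchers know the whole current, including its future.

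**Assumption 1.** *There is an ergodic automorphism $\theta$ of a Polish probability space $(\Omega,\mathbb P)$, and $v=v^\omega(t,x)$ is Borel, with $v^{\theta\omega}(t,x)=v^\omega(t+1,x)$. Each $v^\omega(t,\cdot)$ is $C^2$ and divergence free, and $|v|,\|D_xv\|,\|D_x^2v\|\le K$ for a constant $K\ge1$.*

A one-point space $\Omega$ gives the steady and periodic currents. Quasi-periodic and stationary random currents are also included. The maps $\Phi^\omega_t$ preserve area and satisfy $\|D\Phi_t^\omega\|\le e^{K|t|}$, and $\Phi^\omega_{\pm1}$ have uniformly bounded second derivatives.

**Assumption 2.** *The numbers $N=N_\varepsilon$ and $V=V_\varepsilon$ satisfy $V\ge2K$ and $2\varepsilon NV\ell\to\rho\in(0,\infty)$ as $\varepsilon\to0$.*

Thus $\rho$ is the area swept in time $\ell$, counted with repetition. Both a single fast searcher and a fleet of fixed speed are allowed.

We use two standard facts about the map $\Theta(\omega,\alpha)=(\theta\omega,\Phi_1^\omega\alpha)$, which preserves $\mathbb P\times$area. First, by Oseledets' theorem [16], the invariant function

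$$\lambda(\omega,\alpha)=\lim_{k\to\pm\infty}|k|^{-1}\log\|D\Phi^\omega_k(\alpha)\|\in[0,K]$$

exists almost everywhere. Where $\lambda>0$ there are measurable, linearly independent unit vectors $E_s,E_u$ such that, for every $\delta>0$,

$$L_\delta=\sup_{k\in\mathbb Z}\Big(\big|\log|D\Phi_kE_s|+\lambda k\big|+\big|\log|D\Phi_kE_u|-\lambda k\big|-\delta|k|\Big)<\infty .$$

Where $\lambda=0$ we set $E_s,E_u,L_\delta$ equal to zero.

Second, let $\xi_\nu=\nu^{-1}\log\|D\Phi_\nu\|$ for integers $\nu\ge1$. The forward and backward Birkhoff averages of $\xi_\nu$ under $\Theta^\nu$ converge almost everywhere to the same function $\xi_\nu^*$. Since $\|\xi_\nu^*-\lambda\|_1\le\|\xi_\nu-\lambda\|_1\to0$,

$$\xi_\nu^*\to\lambda\quad\text{almost everywhere along a subsequence.}\tag{2}$$

We discard an invariant null set of $\omega$, so that these facts hold for every $\omega$ and almost every $\alpha$. We put $\Lambda_\gamma(\omega)=\{\alpha:\lambda(\omega,\alpha)>\gamma\}$.

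## III. INDEPENDENCE OF PAST AND FUTURE

In this section we divide $\{\lambda>0\}$ into regions on which observations made far enough apart in time are asymptotically independent. The symbol $\rightharpoonup$ denotes weak convergence in $L^2$.

### A. Flat Functions

Let $\gamma,\eta>0$. A Lipschitz function $G:\mathbb T\to[0,1]$ is *forward flat* (sign $+$) or *backward flat* (sign $-$) if, for some $n$,

$$|dG(\alpha)w|\le\eta\max_{0\le k\le n}e^{\gamma k}|D\Phi^\omega_{\pm k}(\alpha)w|\quad\text{for a.e. }\alpha\text{ and all }w.\tag{3}$$

Let $\mathcal K^\pm_{\gamma,\eta}(\omega)$ be the $L^2$ closure of these functions, and let $\mathcal K^\pm_{\gamma,0}=\bigcap_{\eta>0}\mathcal K^\pm_{\gamma,\eta}$. These sets are convex and weakly compact, and they increase with $\gamma$ and $\eta$.

The set $\mathcal K^\pm_{\gamma,0}(\omega)$ is closed under products, under $L^2$ limits, and under composition with $C^1$ maps of $[0,1]$ into itself. It therefore consists of all $[0,1]$-valued functions measurable with respect to a $\sigma$-algebra $\mathcal S^\pm_\gamma(\omega)$. Transport by $\Phi_k^\omega$ changes $\eta$ in (3) by at most a factor $e^{(\gamma+K)|k|}$. Hence

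$$\Phi_k^\omega\,\mathcal S_\gamma^\pm(\omega)=\mathcal S_\gamma^\pm(\theta^k\omega).\tag{4}$$

For $f\in L^2$, the functions

$$\omega\mapsto\operatorname{dist}\big(f,\mathcal K^\pm_{\gamma,\eta}(\omega)\big),\qquad \omega\mapsto\sup\Big\{\int fG: G\in\mathcal K^\pm_{\gamma,\eta}(\omega)\Big\}\tag{5}$$

are Borel. Indeed, let $\eta>0$. Mollifying and shrinking toward $1/2$ shows that the $C^1$ functions with values in $(0,1)$ that satisfy (3) strictly for unit $w$ are dense. This condition is open in $C^1$, so a fixed countable family of test functions suffices. The case $\eta=0$ is a monotone limit, by weak compactness.

By Lusin's theorem, fix a compact set $\Omega_*$ of positive probability on which the following maps are continuous, for all rational $\gamma,\delta>0$ and $\eta\ge0$:

- the maps (5), for $f$ in a countable dense set, and hence for all $f$;
- the maps sending $\omega$ to $\lambda$, $E_s$, $E_u$, $L_\delta$ and $\mathbf 1_{\Lambda_\gamma}$, with convergence in measure on $\mathbb T$.

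If $\omega_j\to\omega$ in $\Omega_*$ and $\gamma$ is rational, continuity of (5) has two consequences.

**(C1)** If $G_j\in\mathcal K^\pm_{\gamma,\eta_j}(\omega_j)$, $\eta_j\to0$ and $G_j\rightharpoonup G$, then $G\in\mathcal K^\pm_{\gamma,0}(\omega)$.

**(C2)** Each $G\in\mathcal K^\pm_{\gamma,0}(\omega)$ is a strong limit of functions $G_j\in\mathcal K^\pm_{\gamma,0}(\omega_j)$.

### B. Local Independence

We first approximate the contracted direction by vector fields of bounded divergence.

**Lemma 1.** *Let $\omega_j\to\omega$ in $\Omega_*$ and $n_j\to\infty$. Let $\gamma,\delta,\mu>0$ be rational with $50\delta<\mu-\gamma$, and let $\Lambda=\{|\lambda(\omega,\cdot)-\mu|<\delta\}$. Given a unit vector $b$ and $\kappa>0$, there are Lipschitz vector fields $X_j$ with $|X_j|\le1$ such that*

$$|\operatorname{div}X_j|\quad\text{and}\quad\max_{0\le k\le n_j}e^{\gamma k}|D\Phi_k^{\omega_j}X_j|$$

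*are bounded uniformly in $j$ and $\alpha$, and $\limsup_j\|X_j-(b\cdot E_s)E_s\|_{L^2(\Lambda)}\le\kappa$, where $E_s=E_s(\omega,\cdot)$.*

*Proof:* Write $n=n_j$ and $\Phi_k=\Phi_k^{\omega_j}$. For a constant unit vector $w$, let $W$ be the unit vector field in the direction of $(D\Phi_n)^{-1}w$, and let $\partial$ denote differentiation along $W$. Put $a_k=|D\Phi_kW|$ and $W_k=D\Phi_kW/a_k$. The field $W/a_n=(D\Phi_n)^{-1}w$ is divergence free, because $\Phi_n$ preserves area. Thus $\operatorname{div}W=\partial\log a_n$.

The matrix $B_k=(D\Phi_1^{\theta^k\omega_j})\circ\Phi_k$ has determinant one, and $\|B_k^{\pm1}\|\le C$, $\|\partial B_k\|\le Ca_k$. Differentiating $B_kW_k=(a_{k+1}/a_k)W_{k+1}$ gives

$$(a_{k+1}/a_k)^2\,W_{k+1}\wedge\partial W_{k+1}=W_k\wedge\partial W_k+B_kW_k\wedge(\partial B_k)W_k .$$

Hence $a_k^2|\partial W_k|\le a_{k+1}^2|\partial W_{k+1}|+Ca_k^3$. Also $\partial W_n=0$, and $|\partial\log(a_{k+1}/a_k)|\le C(a_k+|\partial W_k|)$. It follows that

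$$|\partial W|+\max_{k\le n}|\partial\log a_k|\le C\sum_{0\le k\le i\le n}a_i^3/a_k^2.\tag{6}$$

Define

$$M=\max_{0\le k\le n}\big(|\log a_k+\mu k|-10\delta k\big),\qquad X_j=\chi(M)\,(b\cdot W)\,W,$$

where $\chi$ equals $1$ below a number $R$, equals $0$ above $R+1$, and is linear between. Where $M\le R+1$ we have

$$a_i^3/a_k^2\le e^{5R+5-(\mu-50\delta)i}\quad(k\le i),\qquad e^{\gamma k}a_k\le e^{R+1}.$$

With (6), this gives both uniform bounds, for every $w$ and every fixed $R$.

It remains to choose $w$ and $R$. In this paragraph the Oseledets data are those of $\omega_j$. Put $s_k=|D\Phi_kE_s|$ and $u_k=|D\Phi_kE_u|$. By averaging over directions, choose $w$ so that $|w\wedge D\Phi_nE_u|\ge u_n/n$ outside a set of area $1/n$. Consider a point outside that set at which

$$|\lambda-\mu|<\delta,\qquad L_\delta\le L,\qquad|E_s\wedge E_u|\ge1/L.\tag{7}$$

There $W$ is parallel to $E_s+cE_u$ with $|c|\le ns_n/u_n$. In particular $c\to0$ uniformly. For $k\le n$,

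$$C_L^{-1}e^{-(\mu+2\delta)k}\le\frac{|E_s\wedge E_u|}{u_k}\le|D\Phi_k(E_s+cE_u)|\le s_k+\frac{ns_nu_k}{u_n}\le C_Le^{-(\mu-7\delta)k}.$$

For large $j$, therefore, $M\le R(L)$ and $W=\pm E_s+o(1)$ at these points.

By continuity on $\Omega_*$, the upper limit of the area of the part of $\Lambda$ where (7) fails tends to zero as $L\to\infty$. Take $L$ large and $R=R(L)$. $\square$

We use the div–curl lemma [17] in the following form. If planar vector fields $Z_j\rightharpoonup Z$ and $Z_j'\rightharpoonup Z'$ are uniformly bounded and have uniformly bounded divergences, then $Z_j\wedge Z_j'\rightharpoonup Z\wedge Z'$.

**Lemma 2.** *Let $\omega_j\to\omega$ in $\Omega_*$ and let $\gamma>0$ be rational. Suppose $F_j\in\mathcal K^+_{\gamma,1}(\omega_j)$ and $P_j\in\mathcal K^-_{\gamma,1}(\omega_j)$, with $F_j\rightharpoonup F$ and $P_j\rightharpoonup P$. Then $F_jP_j\rightharpoonup FP$ on $\Lambda_\gamma(\omega)$.*

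*Proof:* By approximation, assume that $F_j$ and $P_j$ satisfy (3), with $n=n_j\to\infty$. Pass to a subsequence with $F_jP_j\rightharpoonup H$. Take $\Lambda$ as in Lemma 1, and choose $b$ so that $X=(b\cdot E_s)E_s$ and $Y=(b\cdot E_u)E_u$ are nonzero almost everywhere on $\Lambda$.

Lemma 1 gives fields $X_j$ approximating $X$. With time reversed, it gives fields $Y_j$ approximating $Y$. By (3), the fields $F_jX_j$ and $P_jY_j$ have bounded divergences. Along a subsequence, the weak limit of $F_jP_j\,X_j\wedge Y_j$ is therefore the wedge product of their weak limits. Consequently

$$\|(H-FP)\,X\wedge Y\|_{L^2(\Lambda)}\le4\kappa .$$

Since $\kappa$ is arbitrary, $H=FP$ on $\Lambda$. Countably many such sets cover $\Lambda_\gamma(\omega)$. $\square$

### C. Decomposition of the Current

Let $\mathcal R=\{k\ge0:\theta^k\omega\in\Omega_*\}$. For almost every $\omega$ this set has a positive density. Hence, for each $s\ge0$, there are $k_\varepsilon\in\mathcal R$ with $k_\varepsilon/\ell\to s$.

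**Theorem 1.** *Suppose Assumption 1 holds. For almost every $\omega$, the torus is partitioned, up to null sets, into $A_0=\{\lambda=0\}$ and at most countably many sets $A_1,A_2,\dots$ of positive area. For each $i\ge1$, the exponent is a constant $\lambda_i>0$ on $A_i$, and the following hold.*

1. *The family $\{\mathbf 1_{\Phi_kA_i}:k\in\mathcal R\}$ is relatively compact in $L^2$.*
2. *Let $0<\gamma<\lambda_i$, $k_j\in\mathcal R$ and $\eta_j\to0$. If $F_j\circ\Phi_{k_j}^{-1}\in\mathcal K^+_{\gamma,\eta_j}(\theta^{k_j}\omega)$ and $P_j\circ\Phi_{k_j}^{-1}\in\mathcal K^-_{\gamma,\eta_j}(\theta^{k_j}\omega)$, then*
$$\langle F_jP_j\rangle_{A_i}-\langle F_j\rangle_{A_i}\langle P_j\rangle_{A_i}\to0 .$$

*Proof:* It suffices to consider rational rates $\gamma$. We may assume that the orbit of $\omega$ visits $\Omega_*$ infinitely often in both directions of time.

*Step 1: $\lambda$ is $\mathcal S_\gamma^\pm$-measurable.* The function $\xi_\nu/K$ is Lipschitz in $\alpha$, uniformly in $\omega$. Its forward and backward Birkhoff averages of length $n$ satisfy (3) with $\eta=O(1/n)$. Thus $\xi_\nu^*$ is measurable for both $\sigma$-algebras, and so is $\lambda$ by (2).

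*Step 2: for $\gamma'\le\gamma$, the four $\sigma$-algebras $\mathcal S_\gamma^\pm,\mathcal S_{\gamma'}^\pm$ contain the same subsets of $\Lambda_\gamma$.* Let $S\subset\Lambda_\gamma(\omega)$ belong to $\mathcal S_\gamma^+(\omega)$. Choose $k_j\to\infty$ in $\mathcal R$ such that

$$\omega_j=\theta^{k_j}\omega\to\omega',\qquad g_j=\mathbf 1_{\Phi_{k_j}S}\rightharpoonup g .$$

By (4), $g_j\in\mathcal K^+_{\gamma,0}(\omega_j)$.

Choose smooth $f_j:\mathbb T\to[0,1]$ converging to $\mathbf 1_S$ in $L^2$, with Lipschitz constants at most $k_j$. Then $P_j=f_j\circ\Phi_{k_j}^{-1}$ belongs to $\mathcal K^-_{\gamma',\eta_j}(\omega_j)$ with $\eta_j=k_je^{-\gamma'k_j}$, and $\|P_j-g_j\|_2\to0$. Lemma 2 gives $g_j^2\rightharpoonup g^2$ on $\Lambda_\gamma(\omega')$, so $g_j\to g$ strongly there. Outside that set $g_j\to0$, since $g_j\le\mathbf 1_{\Lambda_\gamma(\omega_j)}$.

By (C1), $g\in\mathcal K^-_{\gamma',0}(\omega')$. By (C2), the distance from $g_j$ to $\mathcal K^-_{\gamma',0}(\omega_j)$ tends to zero. By (4), this distance equals the distance from $\mathbf 1_S$ to $\mathcal K^-_{\gamma',0}(\omega)$. Hence $S\in\mathcal S^-_{\gamma'}(\omega)$. The same argument applies with the signs exchanged, and the inclusions $\mathcal S^\pm_{\gamma'}\subset\mathcal S^\pm_\gamma$ complete the step.

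*Step 3: the common $\sigma$-algebra on $\Lambda_\gamma$ is atomic.* By (4), we may check this at a point of the orbit in $\Omega_*$. A nonatomic part would contain sets $S_j$ with $\mathbf 1_{S_j}\rightharpoonup1/2$ on that part. Lemma 2 with $F_j=P_j=\mathbf 1_{S_j}$ would give $1/2=1/4$.

By Steps 1 and 2, the atoms for different $\gamma$ are consistent and $\lambda$ is constant on each. They are the sets $A_i$, $i\ge1$.

*Step 4: the two properties.* Let $k_j\in\mathcal R$, and pass to a subsequence with $\omega_j=\theta^{k_j}\omega\to\omega'$. The indicator of $\Phi_{k_j}A_i$ belongs to both sets $\mathcal K^\pm_{\gamma,0}(\omega_j)$. As in Step 2, a subsequence converges strongly, to $\mathbf 1_{A'}$ with $A'\subset\Lambda_\gamma(\omega')$. This proves 1).

For 2), pass to a further subsequence along which the transported functions have weak limits $F$ and $P$. By (C1) and (C2), $F$ is a strong limit of members of $\mathcal K^+_{\gamma,0}(\omega_j)$. These are constant on the atoms $\Phi_{k_j}A_i$, so $F$ is constant on $A'$. By Lemma 2, the covariance tends to $\langle FP\rangle_{A'}-\langle F\rangle_{A'}\langle P\rangle_{A'}=0$. $\square$

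We call $A_1,A_2,\dots$ the *chaotic seas*. For the rest of the paper $\omega$ is fixed in the set of full probability obtained above, and $\lambda_0=0$.

## IV. CONSISTENT APPROXIMATION BY A DELAY PROBLEM

In this section we define the limiting problem. We then bound the cost of every trajectory from below and construct trajectories that attain the bound.

### A. The Delay Equation and Problem $B^0$

For a nonnegative $m\in L^1[0,T]$ and $\tau\in(0,\infty]$, define

$$q(s)=1-\int_0^sm(\sigma)\,q(\sigma-\tau)_+\,d\sigma,\qquad Q(m,\tau)=q(T)_+,\tag{8}$$

with $q=1$ on $[-\infty,0]$. The solution is determined successively on intervals of length $\tau$. By Gronwall's inequality it depends continuously on $m\in L^1$.

**Problem $B^0$.** Choose a measurable effort density $m(s,\alpha)\ge0$ on $[0,T]\times\mathbb T$ to minimize

$$J^0(m)=\int_{\mathbb T}Q\big(m(\cdot,\alpha),\,2/\lambda(\alpha)\big)\,\phi(\alpha)\,d\alpha,$$

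subject to $\int m(s,\alpha)\,d\alpha\le\rho$ for each $s$, and to $m(s,\cdot)$ being constant on $A_i$ whenever $i\ge1$ and $s>1/\lambda_i$.

The last constraint says that after time $1/\lambda_i$ the searchers can no longer aim at chosen labels within a sea. On $A_0$ the delay is infinite, and $Q=(1-\int m)_+$ is the law of exhaustive search.

**Lemma 3.** *The functional $Q$ has the following properties.*

1. *Let $p\ge0$ be absolutely continuous, with $p=1$ on $[-\infty,0]$ and $p'(s)\ge-m(s)p(s-\tau)$ almost everywhere. Then $p(T)\ge Q(m,\tau)$. In particular, $Q$ is nonincreasing in $m$.*
2. *$Q(m,\tau)=Q(m(T-\cdot),\tau)$.*
3. *Let $h=T/n\to0$. Suppose the step functions equal to $m_j/h\ge0$ on $[(j-1)h,jh)$ are uniformly bounded and tend to $m$ in $L^1$. Let $d=d(h)\ge0$ be integers with $\min(2dh,T)\to\min(\tau,T)$. Put $z_j=1$ for $j>n$ and*
$$z_j=z_{j+1}-m_j\,(z_{j+2d+1})_+,\qquad 1\le j\le n.\tag{9}$$
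*Then $z_1$ tends to the value at $T$ of the solution of (8) for $m(T-\cdot)$. In particular, $(z_1)_+\to Q(m,\tau)$.*

*Proof:* For 1), we may assume $q(T)>0$. The ratio $y=p/q$ satisfies

$$q(s)\,y'(s)\ge m(s)\,q(s-\tau)\,\big(y(s)-y(s-\tau)\big).$$

Suppose $y$ is nondecreasing up to $s_0$. On $[s_0,s_0+\tau]$ we then have $y'\ge c(s)(y-y(s_0))$ with $c\ge0$ integrable. This gives $y\ge y(s_0)$ and $y'\ge0$ there. By induction, $y(T)\ge1$. Monotonicity follows by taking for $p$ the positive part of the solution for a smaller effort.

For 2), define the finite sum

$$Z(a,b)=1+\sum_{k\ge1}(-1)^k\int m(s_1)\cdots m(s_k)\,ds_1\cdots ds_k,$$

where the integral is over $s_1\ge a$, $s_{i+1}\ge s_i+\tau$, $s_k\le b$. For $a<b$,

$$\partial_bZ(a,b)=-m(b)Z(a,b-\tau),\qquad\partial_aZ(a,b)=m(a)Z(a+\tau,b).$$

If $Q(m,\tau)>0$, monotonicity gives $Z(a,T)=Q(m\mathbf 1_{[a,T]},\tau)>0$ for every $a\in[0,T]$. Thus $s\mapsto Z(T-s,T)$ solves (8) for the reversed effort, and both values equal $Z(0,T)$. By symmetry, one value is positive exactly when the other is.

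For 3), the recursion read in decreasing order of $j$ is Euler's scheme for (8) with the reversed effort. Its interpolants are uniformly Lipschitz, and every uniform limit solves that equation. $\square$

### B. Estimates for Arbitrary Trajectories

Take any admissible controls for each $\varepsilon$. For a closed interval $I\subset[0,T]$, put

$$G_I(\alpha)=\psi\Big(\min_{i\le N,\ t\in\ell I}|x_i(t)-\Phi_t(\alpha)|\Big),$$

where $\psi$ equals $1$ on $[0,\varepsilon]$, vanishes beyond $\varepsilon'=\varepsilon(1+1/\ell)$, and is linear between. Then $J^\varepsilon\ge\int(1-G_{[0,T]})\phi$.

**Lemma 4.** *Let $I=[s,s']$, and let $D\subset A_i$, $i\ge1$, have positive area. As $\varepsilon\to0$:*

1. *$\limsup\int_{\mathbb T} G_I\le\rho(s'-s)$.*
2. *If $s>1/\lambda_i$, then $\langle G_I\rangle_D-\langle G_I\rangle_{A_i}\to0$.*
3. *If $0\le\sigma<s-2/\lambda_i$, then $\langle G_I(1-G_{[0,\sigma]})\rangle_D-\langle G_I\rangle_D\langle1-G_{[0,\sigma]}\rangle_D\to0$.*

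*Proof:* Consider one searcher $x(t)$. A label that starts outside its disk of radius $\varepsilon'$ and later enters it has the form $\Phi_t^{-1}(x(t)+\varepsilon'\mathbf n)$, where $t$ is the first entry time and $\mathbf n$ is a unit vector. This is a Lipschitz map of $(t,\mathbf n)$. Up to orientation, its Jacobian is

$$\varepsilon'\big(\dot x-v(t,x+\varepsilon'\mathbf n)\big)\cdot\mathbf n .$$

Outside a null set of times, this quantity is nonnegative at a first entry. Its positive part has integral at most $2\varepsilon'V+2\pi K\varepsilon'^2$ over the unit circle. The area formula gives

$$\int G_I\le N\big[\pi\varepsilon'^2+(2\varepsilon'V+2\pi K\varepsilon'^2)(s'-s)\ell\big].$$

Since $N\varepsilon^2\ell\to0$, this proves 1).

For 2) and 3), choose $\gamma<\lambda_i$ and $c>0$ with $c+1/\gamma<s$. In case 3), arrange also that $c>\sigma+1/\gamma$. Take $k\in\mathcal R$ with $k/\ell\to c$. Almost everywhere,

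$$|dG_I\,w|\le(\ell/\varepsilon)\max_{t\in\ell I}|D\Phi_tw| .$$

So $G_I\circ\Phi_k^{-1}$ is forward flat for $\theta^k\omega$, with $\eta=C\ell\varepsilon^{-1}e^{-\gamma(s\ell-k)}\to0$.

Let $f:\mathbb T\to[0,1]$ be smooth. In the same way, $f\circ\Phi_k^{-1}$ is backward flat with $\eta\to0$. In case 3), so is $(f(1-G_{[0,\sigma]}))\circ\Phi_k^{-1}$. Apply Theorem 1 and let $f$ approach $\mathbf 1_D$ in $L^1$. This gives 2), and then 3). $\square$

### C. Sets That Can Be Swept

Fix $n$ with $h=T/n<1/(7K)$. For $p\in\mathbb Z$, choose integers $k_p$ with $k_p/\ell\to(p-1)h$, taking $k_p\in\mathcal R$ when $p\ge1$. For $1\le j\le n$, *slot $j$* is the time interval $[k_j,\min(k_{j+1},T\ell)]$.

Partition $\mathbb T$ into squares of side $r=1/\lceil\varepsilon^{2Kh-1}\rceil$. A *$j$-patch* is the preimage of one of these squares under $\Phi_{k_j}$.

**Lemma 5.** *Let $\rho''<\rho$. For small $\varepsilon$, and from any starting positions, the searchers can detect during slot $j$ all labels in any union of $j$-patches of area at most $\rho''h$.*

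*Proof:* Fix $\delta>0$ with $\rho''<\rho(1-\delta)^2$. During the slot, the flow stretches lengths by at most $\Gamma=\varepsilon^{-Kh+o(1)}$. At any moment, a patch therefore occupies a connected set of area $r^2$, with diameter and perimeter $O(r\Gamma)$. Let $y(t)$ be the particle that was at the center of its square at time $k_j$.

Cover this set by the squares of a grid of side $\sigma=\varepsilon^{1-Kh/2}$ that meet it. Since $\sigma\Gamma/r\to0$, there are at most $(1+o(1))r^2/\sigma^2$ of them, and their union is connected. Cover each by parallel tracks, and join the pieces along a spanning tree. Since $\varepsilon/\sigma\to0$, we obtain a closed path through $y$, of length at most

$$(1+o(1))\,\frac{r^2}{2\varepsilon(1-\delta)},$$

that passes within $(1-\delta)\varepsilon$ of every point of the set.

Follow this path at speed $(1-\delta)V$ in the frame that translates with $y(t)$. The control has norm at most $(1-\delta)V+O(r\Gamma)\le V$. The time needed is at most

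$$\Delta=(1+o(1))\,\frac{r^2}{2\varepsilon V(1-\delta)^2}.$$

In that time, particles of the patch move relative to $y$ by $O(r\Gamma\Delta)=O(\varepsilon^{2-7Kh+o(1)})=o(\varepsilon)$. Thus all of them are detected.

Order the patches along a path of length at most $1/r$ through the centers of all the $r$-squares. A searcher steering at a particle closes the distance at speed at least $V-K\ge V/2$. Each transfer between consecutive patches therefore takes time $O(1)$, and all transfers together take at most $2\Gamma/(rV)=o(N\ell)$. By Assumption 2, the total work is at most

$$\Big(\frac{\rho''}{\rho(1-\delta)^2}+o(1)\Big)Nh\ell .$$

Split the list into $N$ consecutive runs, each requiring at most the average time plus $O(1)$. Every searcher can reach and finish its run within the slot. $\square$

**Lemma 6.** *Let $\bar\lambda\ge0$ and an integer $d\ge0$ satisfy $\bar\lambda dh<1-2Kh$. There is $c>0$ such that the following holds for almost every $\alpha$ with $\lambda(\alpha)\le\bar\lambda$, once $\varepsilon$ is small enough, depending on $\alpha$. For $|p-j|\le d$, the image under $\Phi_{k_p}$ of the $j$-patch containing $\alpha$ has diameter at most $\varepsilon^c$. If $j\le d$, so does the patch itself.*

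*Proof:* Choose $\delta,c>0$ with $(\bar\lambda+2\delta)dh<1-2Kh-2c$. By (2), choose $\nu$ with $\xi^*_\nu(\alpha)<\bar\lambda+\delta$.

A $2\times2$ matrix of determinant one has the same norm as its inverse. By the $C^2$ bounds, there is thus a fixed radius around the orbit of $\alpha$ within which each block of $\nu$ time steps, run in either direction, multiplies the distance to the orbit by at most $e^{\nu(\xi_\nu+\delta)}$. Here $\xi_\nu$ is evaluated at the start of the block.

By Birkhoff's theorem, the sum of $\nu\xi_\nu$ over the blocks between $k_j$ and $k$ is $|k-k_j|\xi_\nu^*+o(\ell)$, uniformly for $k=O(\ell)$. Induction over the blocks shows that for $|k-k_j|\le dh\ell+o(\ell)$ the image of the patch stays within that radius, and has diameter at most

$$r\exp\big((\bar\lambda+2\delta)dh\ell+o(\ell)\big)\le\varepsilon^c.\qquad\square$$

### D. Convergence of the Optimal Values

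**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For almost every $\omega$, and for every $\rho$, $T$, prior density $\phi$ and choice of initial positions,*

$$\lim_{\varepsilon\to0}\Big(\inf_uJ^\varepsilon\Big)=\inf_mJ^0(m).$$

*Proof:* Both infima are $1$-Lipschitz functions of $\phi\in L^1$, so we may assume that $\phi$ takes finitely many values.

*Step 1: the lower bound.* Take any sequence $\varepsilon\to0$ and any controls. Let $\mathcal D$ consist of the sets $A_i\cap\{\phi=\text{const}\}$, $i\ge0$, that have positive area. Along a subsequence, $g_D(I)=\lim\langle G_I\rangle_D$ exists for all $D\in\mathcal D$ and all $I$ whose endpoints are dyadic multiples of $T$. By Lemma 4,

$$\sum_D|D|\,g_D([s,s'])\le\rho(s'-s).$$

For each dyadic partition of $[0,T]$, form the step function equal to $g_D([s,s'])/(s'-s)$ on each of its intervals $[s,s']$. Let $m_D$ be weak* limits of these functions along a common sequence of finer partitions. Then $\sum_D|D|m_D\le\rho$. By part 2) of Lemma 4, the density $m$ equal to $m_D(s)$ on $D$ is feasible for Problem $B^0$.

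The function $p_D(s)=1-g_D([0,s])$ extends to a Lipschitz function, equal to $1$ for $s\le0$. For $0\le\sigma\le s<s'$,

$$G_{[0,s']}-G_{[0,s]}=(G_{[s,s']}-G_{[0,s]})_+\le G_{[s,s']}\,(1-G_{[0,\sigma]}).$$

Let $D\subset A_i$ and $\tau=2/\lambda_i$. We obtain

$$p_D(s)-p_D(s')\le g_D([s,s'])\,p_D(s-\tau).$$

This is immediate for $s\le\tau$. For $s>\tau$ it follows from part 3) of Lemma 4 by letting $\sigma\uparrow s-\tau$.

Summing over the dyadic intervals and passing to the limit gives $p_D'\ge-m_D\,p_D(\cdot-\tau)$. By Lemma 3, along the subsequence,

$$\liminf J^\varepsilon\ge\sum_Dp_D(T)\int_D\phi\ \ge\ J^0(m).$$

*Step 2: discretization of a feasible effort.* For the upper bound, let $m$ be feasible. Set it to zero outside $A_0\cup\dots\cup A_{i_0}$, average it over the members of a finite partition $\mathcal D$ refining these sets, and multiply it by a constant less than one. These operations preserve feasibility and can approximate $m$ in $L^1$. By continuity of $Q$ and dominated convergence, we may therefore assume that $m=m_D(s)$ on each $D\in\mathcal D$, that $m=0$ elsewhere, and that

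$$\sum_D|D|m_D\le\rho'<\rho .$$

Fix $h$ as in Section IV-C. Put $d_0=n$. For $i\ge1$, let $d_i$ be the largest integer with $\lambda_id_ih<1-2Kh$. For $D\subset A_i$, put

$$m_{j,D}=\int_{(j-1)h}^{jh}m_D(s)\,ds,$$

except that $m_{j,D}=0$ when $j>d_i$ and $(j-1)h\le1/\lambda_i$. The exception affects a time interval of length $O(h)$.

Define $z_{j,D}$ by (9) with $d=d_i$. Suppressing $D$, put $b_j=1-(z_j)_+/z_{j+1}$ if $z_{j+1}>0$, and $b_j=0$ otherwise. Then $b_j\in[0,1]$, with $b_j=0$ for $j>n$, and telescoping gives

$$\prod_{j\ge1}(1-b_j)=(z_1)_+,\qquad b_j\prod_{j<j'\le j+2d}(1-b_{j'})\le m_j .\tag{10}$$

For $j>d_i$, the numbers $m_{j,D}$ are the same for all $D\subset A_i$. Since (9) runs backward, so are the numbers $b_{j,D}$.

*Step 3: the sets to be searched.* Divide $\mathbb T$ into *cells*, which are squares of side $1/\lceil\ell\rceil$. Attach an independent uniform variable in $[0,1)$ to each pair consisting of an integer $p$ and a cell. Let $U_p(\alpha)$ be the variable attached to $p$ and the cell containing $\Phi_{k_p}(\alpha)$.

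A label $\alpha\in D\subset A_i$ is *$j$-marked* if $U_{j-d_i}(\alpha)<b_{j,D}$. Let $S_j$ be the set of labels that are $j$-marked but are not $j'$-marked for any $j<j'\le j+2d_i$. Membership in $S_j$ involves only the variables $U_p$ with $|p-j|\le d_i$. Every marked label belongs to the set $S_j$ of its last mark.

By (10), a label in $D$ belongs to $S_j$ with probability at most $m_{j,D}$, and belongs to no $S_j$ with probability $(z_{1,D})_+$. Two labels have independent marks unless they share a cell at one of finitely many times $k_p$. Such pairs have measure $O(\ell^{-2})$. By Chebyshev's inequality, we can fix the variables so that

$$|S_j|\le\rho'h+o(1),\qquad\int_{D\setminus\bigcup_jS_j}\phi\le(z_{1,D})_+\int_D\phi+o(1).\tag{11}$$

*Step 4: each $S_j$ is nearly a union of $j$-patches.* We remove labels of total area $o(1)$, in three stages, so that any two remaining labels in one $j$-patch are both in $S_j$ or both outside it.

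First, averaging over the $r$-squares converges to the identity uniformly on compact subsets of $L^2$. By part 1) of Theorem 1, each sea differs from a union of $j$-patches by area $o(1)$. The same holds for $A_0$, because finitely many seas exhaust its complement up to arbitrarily small area. Remove these differences for $i\le i_0$. Two remaining labels in one patch then lie in the same $A_i$, or both lie where no label is marked.

Second, remove the labels of $A_i$, $i\le i_0$, for which the conclusion of Lemma 6 fails with $\bar\lambda=\lambda_i$ and $d=d_i$. Remove also those that lie within $\varepsilon^c$ of a cell boundary at one of the relevant times $k_p$; these have area $O(\ell\varepsilon^c)$. Each $U_p$ with $|p-j|\le d_i$ is now constant on the patch of a remaining label of $A_i$.

Third, if $j>d_i$, the thresholds defining $S_j$ do not depend on $D\subset A_i$. If $j\le d_i$, the patch has diameter at most $\varepsilon^c$. In that case retain only compact subsets of the sets $D$, exhausting them so slowly that their mutual distances exceed $\varepsilon^c$. Two remaining labels in one patch then lie in the same $D$.

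The patches that meet the remaining part of $S_j$ have total area at most $\rho'h+o(1)$, and they cover $S_j$ up to area $o(1)$. Sweep them during slot $j$, using Lemma 5. By (11),

$$\limsup_{\varepsilon\to0}\Big(\inf_uJ^\varepsilon\Big)\le\sum_D(z_{1,D})_+\int_D\phi+\int_{\mathbb T\setminus\bigcup\mathcal D}\phi .$$

As $h\to0$ we have $2d_ih\to2/\lambda_i$ for $i\ge1$, while $2d_0h\ge T$. By Lemma 3, the right side tends to $J^0(m)$. $\square$

The proof explains the delay. At resolution $\varepsilon$, a searcher can tell where the water was a time $\ell/\lambda$ earlier and where it will be a time $\ell/\lambda$ later. Two sweeps less than $2\ell/\lambda$ apart can avoid each other by referring to the position of the water at an intermediate time. Sweeps farther apart are asymptotically independent within each sea, however they are planned.

**Remark 1.** Step 1 uses only the bounds on speed and range. The lower bound therefore also holds for vehicles with turning constraints and for imperfect sensors of range at most $\varepsilon$. We do not claim that they attain it.

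## V. APPLICATION TO GUARANTEED DETECTION AND MIXING CURRENTS

In this section we evaluate the limit for a mixing current. For the constant effort $\rho$ and a finite delay $\tau$, the solution of (8) is

$$q(s)=1+\sum_{k\ge1}\frac{(-\rho)^k}{k!}\big(s-(k-1)\tau\big)_+^k\tag{12}$$

up to its first zero $T^*(\rho,\tau)\in(0,\infty]$.

It is classical that $T^*<\infty$ exactly when $\rho\tau>1/e$ [11], [18], and we recall the argument. While $q>0$, the rate $H=-q'/q$ satisfies

$$H(s)=\rho\exp\int_{s-\tau}^sH\quad(s>0),\qquad H(s)=0\quad(s<0).$$

If $\rho\tau\le1/e$, let $\beta$ be the smallest root of $\beta=\rho e^{\beta\tau}$. Then $H$ cannot reach $\beta$, so

$$e^{-\beta s}\le q(s)\le e^{-\rho s}.\tag{13}$$

Conversely, suppose $q$ stays positive. Integration over $[s,s+\tau/2]$ gives $q(s)\ge(\rho\tau/2)\,q(s-\tau/2)$, so $H$ is bounded. Its lower limit $H_\infty$ satisfies $H_\infty\ge\rho e^{\tau H_\infty}$, which forces $\rho\tau\le1/e$.

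Beyond time $T^*$, the construction of Section IV can be made to miss no label at all.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For almost every $\omega$ the following is true. If $\lambda\le\bar\lambda$ almost everywhere, where $\bar\lambda>0$, and $T>T^*(\rho,2/\bar\lambda)$, then for all small $\varepsilon$ there are controls that detect every label $\alpha\in\mathbb T$ by time $T\ell$.*

*Proof:* The solution of (8) is negative at $T$, and remains so for some constant effort $\rho'<\rho$. Repeat Steps 2 and 3 with the single class $D=\mathbb T$, with $m_j=\rho'h$, and with $d$ the largest integer satisfying $\bar\lambda dh<1-2Kh$. By Lemma 3, $z_1<0$ for small $h$. Some $b_j$ then equals $1$, so every label is marked and the sets $S_j$ cover $\mathbb T$.

By the second stage of Step 4, all $j$-patches outside a family of total area $o(1)$ lie entirely inside or entirely outside $S_j$. The patches meeting $S_j$ thus have area at most $\rho'h+o(1)$. By Lemma 5, all of them can be swept. $\square$

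Call the current *mixing* if $|\Phi_k(S)\cap S'|\to|S||S'|$ as $k\to\infty$, for all measurable $S,S'$. No rate is required. Let $t_\varepsilon$ be the infimum of the times by which some controls detect every label.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. For almost every $\omega$ for which the current is mixing and $\{\lambda>0\}$ has positive area, $\lambda$ is almost everywhere constant. With $\tau=2/\lambda$, the following hold.*

1. *For the uniform prior, $\inf J^\varepsilon$ tends to the value (12) at $s=T$ if $T<T^*(\rho,\tau)$, and to zero otherwise.*
2. *$t_\varepsilon/\log(1/\varepsilon)\to T^*(\rho,\tau)$. This limit is finite if and only if $\rho>\lambda/(2e)$.*

*Proof:* There is at least one sea $A_1$. By Theorem 1, $\mathbf 1_{\Phi_kA_1}$ converges in $L^2$ to some $\mathbf 1_{A'}$ along a sequence $k\to\infty$. Mixing gives $|A_1|=\lim|\Phi_kA_1\cap A'|=|A_1|^2$. So $A_1$ has full area and $\lambda$ is constant.

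For the uniform prior, Step 1 of Theorem 2 has the single class $D=\mathbb T$, and $m_D\le\rho$. The lower bound is therefore at least $Q(\rho,\tau)$. The feasible effort $m\equiv\rho$ attains this value, which proves 1).

By 1), $t_\varepsilon\ge T\ell$ for small $\varepsilon$ whenever $T<T^*$. Theorem 3 gives the opposite bound for $T>T^*$. $\square$

The corollary applies, for example, to Pierrehumbert's current of alternating sinusoidal shears with independent random phases. After rescaling, it satisfies Assumption 1, and it is almost surely mixing with a positive exponent by [19].

The product $\rho\tau$ determines the behavior of the optimal search.

- If $\rho\tau\ge1$, then $q(s)=1-\rho s$ up to $T^*=1/\rho$. Asymptotically no effort is wasted, although the current is chaotic.
- If $1/e<\rho\tau<1$, some water must be searched twice, but detection can still be guaranteed. For $\rho\tau=1/2$, formula (12) gives $\rho T^*\approx1.37$. Random search with that effort misses the target with probability about $0.25$.
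- If $\rho\tau\le1/e$, no plan guarantees detection in time $O(\log(1/\varepsilon))$. As $\rho\tau\to0$ we have $\beta/\rho\to1$, and (13) reduces to Koopman's random search formula.

## VI. CONCLUSION

We have identified the limit of the globally optimal value for searchers with small definite range sensors and no turning constraint, in a smooth, stationary, incompressible current on the two-dimensional torus, over times of order $\log(1/\varepsilon)$. The current enters the limit only through its chaotic seas and their Lyapunov exponents. In a mixing current with a positive exponent, the limit is explicit for a uniform prior, and guaranteed detection on this time scale has the sharp threshold $\rho=\lambda/(2e)$.
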